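# The price of neutrality for Kantorovich distances between rankings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Kantorovich distance between two rankings of $n$ items is the least cost of transporting one permutation matrix onto the other. The usual ranking metrics are *neutral*: they ignore the names of the items. This paper asks whether a cost that depends on these names can approximate a neutral metric better than every neutral cost. It can, by a factor of order $\log n$ and no more. Precisely, a neutral metric within distortion $D$ of some Kantorovich distance is within distortion $O(D\min\{D,\log n\})$ of a generalized Spearman footrule, and this bound is optimal for every $D$ and all large $n$. This characterizes the neutral metrics that are transportation distances up to constant factors. We also determine the best transportation approximations of the Kendall, Cayley and Ulam distances.

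## 1 Introduction

Since the inequality of Diaconis and Graham [DG77], a standard way to handle a distance between rankings has been to compare it with a sum of displacements. Such comparisons are known for weighted Kendall distances [KV10] and weighted transposition distances [FM12, FSPM13]. Clémençon and Jakubowicz [CJ10] introduced a much larger family of distances, obtained by transporting permutation matrices under an arbitrary cost on (item, rank) pairs. It includes the planar earth mover's distance studied in [FW18]. They recovered the Hamming and Spearman distances in this way, argued that the Cayley distance cannot be recovered, and stated an equivalence between invariance of the distance and invariance of the cost.

Here we ask how much this larger family adds when the metric to be approximated is neutral. For embeddings into $L_p$, symmetry costs nothing, because one can average over the group (see [AMM85] for this idea). A transportation distance, however, is a concave function of its cost, so averaging the cost over relabelings gives no upper bound.

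We determine the loss up to absolute constants. At bounded distortion, arbitrary costs achieve nothing that sums of displacements do not. At larger distortion, a cost built from two expander graphs beats every neutral cost by an unbounded factor. The comparisons cited above concern particular metrics and particular costs, whereas our bounds cover all neutral metrics and all costs. We know of no earlier quantitative lower bound against arbitrary costs.

Section 2 fixes the notation, Section 3 states the main results and Section 4 treats the classical distances. Proofs are gathered in the Appendix.

## 2 Preliminary background

### 2.1 Definitions and notation

Throughout, $n\ge2$, $[n]=\{1,\dots,n\}$, and $C$ is an absolute constant that may change from line to line.

**Rankings and costs.** A ranking $\sigma\in\mathfrak S_n$ gives rank $\sigma(i)$ to item $i$. Its matrix $M^\sigma=(\mathbb I\{\sigma(i)=j\})$ belongs to the set $\mathcal K_n$ of doubly stochastic matrices. Rows are thus items and columns are ranks. A *cost* is a metric $c$ on the set $[n]^2$ of *cells*. For a matrix $X$ whose entries sum to zero, put
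$$\|X\|_c=\max\{\langle f,X\rangle:\ f\text{ is 1-Lipschitz for }c\}.$$
By Kantorovich duality [Vil09], $d_c(A,B)=\|A-B\|_c$ is the distance of order $p=1$ of [CJ10], the only order considered here. When $X$ is the difference of two multisets of cells of equal size, $\|X\|_c$ is the least cost of a perfect matching between them. We write $d_c(\sigma,\sigma')$ for $d_c(M^\sigma,M^{\sigma'})$. Infinite costs are allowed. If $d_c$ is finite on $\mathfrak S_n$, they can be truncated at a high level without changing it there.

**Neutrality.** A metric $d$ on $\mathfrak S_n$ is *neutral* if $d(\sigma\gamma,\sigma'\gamma)=d(\sigma,\sigma')$ for all $\gamma$. Then $|\pi|=d(\sigma,\pi\sigma)$ does not depend on $\sigma$, and $|\pi\theta|\le|\pi|+|\theta|$. The following metrics are neutral.

- The **Hamming distance** $d_0$ counts the items whose ranks differ.
- The **Kendall distance** $d_\tau$, the **Cayley distance** $d_{\rm Cay}$ and the **Ulam distance** $d_{\rm Ulam}$ count the operations needed to pass from one ranking to the other. The operations are, respectively, adjacent swaps, arbitrary swaps and reinsertions of one item.
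- The **generalized footrule** of a metric $\rho$ on the ranks is $F_\rho(\sigma,\sigma')=\sum_i\rho(\sigma(i),\sigma'(i))$. Spearman's footrule $d_1$ is the case $\rho(j,l)=|j-l|$.

A cost is *neutral* if it is invariant under permutations of the rows. The footrule $F_\rho$ comes from the neutral cost equal to $\rho$ within each row and to $+\infty$ between rows.

**Definition 1.** (Distortions) *For a neutral metric $d$, let $\kappa(d)$ be the infimum of the $D$ such that $d\le d_c\le Dd$ on $\mathfrak S_n$ for some cost $c$. Define $\kappa_{\rm neu}(d)$ by allowing only neutral costs, and $\kappa_{\rm foot}(d)$ by allowing only generalized footrules.*

Clearly $\kappa\le\kappa_{\rm neu}\le\kappa_{\rm foot}$.

### 2.2 A first example

Let $c$ equal $1$ between distinct cells of a row, and give it arbitrary symmetric values in $[2,3]$ between cells of different rows. This is a metric. Each row can be rebalanced internally at the lowest possible unit cost, so $d_c(A,B)=\frac12\sum_{i,j}|a_{ij}-b_{ij}|$ on $\mathcal K_n$. This distance is invariant under all row and column permutations, while $c$ need have no symmetry.

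The "only if" part of [CJ10, Proposition 2], stated there without proof, therefore fails as written. The meaningful question is whether *some* invariant cost does as well as a given one. The ratio $\kappa_{\rm neu}/\kappa$ measures this.

## 3 Neutral distances versus neutral costs

### 3.1 Approximation by footrules

For a neutral metric $d$, let $t(j,l)=|(j\ l)|$ be the length of a transposition, with $t(j,j)=0$. Set
$$T(\pi)=\sum_{j}t(j,\pi(j)),\qquad \Lambda(d)=\max_{\pi\ne{\rm id}}\frac{T(\pi)}{|\pi|}.$$
The next statement is elementary. It uses decompositions into transpositions of the kind found in [FM12].

**Proposition 1.** *For every neutral metric, $|\pi|\le T(\pi)$ for all $\pi$, and $\Lambda(d)/2\le\kappa_{\rm foot}(d)\le2\Lambda(d)$.*

### 3.2 Main results

**Theorem 1.** (Symmetrization) *Every neutral metric $d$ on $\mathfrak S_n$ satisfies*
$$\kappa_{\rm foot}(d)\le C\,\kappa(d)\min\{\kappa(d),\log n\}.$$

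**Theorem 2.** (Optimality) *For all sufficiently large $n$ and every $D\ge1$, there is a neutral metric $d$ on $\mathfrak S_n$ with*
$$\kappa(d)\le CD\qquad\text{and}\qquad\kappa_{\rm foot}(d)\ge C^{-1}D\min\{D,\log n\}.$$

**Corollary 1.**

1. *Every Kantorovich distance that is finite and neutral on $\mathfrak S_n$ is within an absolute constant factor of a generalized footrule. In particular, $\kappa_{\rm foot}\le C\kappa_{\rm neu}$.*
2. *For a sequence of neutral metrics $d^{(n)}$, the distortions $\kappa(d^{(n)})$ are bounded if and only if the ratios $\Lambda(d^{(n)})$ are bounded.*
3. *The supremum of $\kappa_{\rm neu}(d)/\kappa(d)$ over neutral metrics on $\mathfrak S_n$ is $\Theta(\log n)$.*

The first assertion is Theorem 1 with $\kappa=1$. The second follows from Theorem 1 and Proposition 1. The third follows from the first and the two theorems, taking $D=\log n$ in Theorem 2.

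*Remark 1.* (The extremal metric) Cut a ranking into an upper and a lower half. Let $\chi(\sigma,\sigma')$ be $0$ if $\sigma$ and $\sigma'$ produce the same unordered pair of sets of items, and $1$ otherwise. The metric of Theorem 2 is
$$d=\max\Big\{\chi,\ \frac1D\min\Big(d_0,\frac ng\Big)\Big\},\tag{1}$$
with $g$ of order $\min\{D,\log n\}$. The good cost measures distances between items in one expander on the upper half, and in another on the lower half.

*Remark 2.* (Origin of the tools) The logarithmic bound in Theorem 1 uses the random partitions of Mendel and Naor [MN07]. The dimension-free bound adapts the counting of closed walks developed for rainbow cycles in [Jan23, JS22, KLLT24].

The gap disappears when the ranks can also be relabeled, which is the symmetry considered in [CJ10].

**Proposition 2.** (Bi-invariant metrics) *If $d$ is invariant under multiplication on both sides, then a multiple of the Hamming distance approximates $d$ with distortion at most $C\kappa(d)$.*

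## 4 Applications to classical distances

For the three classical word metrics, the familiar comparisons turn out to be optimal among all costs: exactly for Kendall, asymptotically for Cayley, and up to a constant for Ulam.

**Theorem 3.** *We have*
$$\kappa(d_\tau)=2-\frac1{n-1},\qquad 2-\frac Cn\le\kappa(d_{\rm Cay})\le2-\frac2n,\qquad \frac{\lfloor n/2\rfloor}4\le\kappa(d_{\rm Ulam})\le n.$$

The second estimate gives a quantitative proof of [CJ10, Corollary 1] that avoids the statement discussed in Section 2.2. The third contrasts with the $O(\log n)$ embedding of the Ulam distance into $\ell_1$ [CK06].

Call a matrix $z=(e_i-e_k)(e_j-e_l)^\top$, with $i\ne k$ and $j\ne l$, a *rectangle*. Rectangles are exactly the differences of permutation matrices related by one swap. Our lower bounds for Kendall and Ulam use only that $d_c$ comes from a norm. For Cayley this cannot suffice.

**Proposition 3.** (The Cayley distance comes from a norm) *For all $\sigma,\sigma'$,*
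$$d_{\rm Cay}(\sigma,\sigma')=\min\Big\{\sum_z|\lambda_z|:\ M^\sigma-M^{\sigma'}=\sum_z\lambda_zz\Big\},$$
*where $z$ ranges over rectangles and the $\lambda_z$ are real.*

The Cayley distance thus has an exact convex extension to $\mathcal K_n$, whose median matrices solve a linear program of polynomial size.

## 5 Conclusion

Up to constant factors, the neutral Kantorovich distances are the generalized footrules, and the ratio $\Lambda$ recognizes them. When distortion $D$ is tolerated, breaking the symmetry between items gains at most a factor of order $\min\{D,\log n\}$, and this gain occurs. We have not optimized the constants. The proofs use the fact that $d_c$ comes from a norm, and leave open the corresponding question for orders $p>1$.

## Appendix - Technical Proofs

### Proof of Proposition 1

A cycle is a product of the transpositions $(j\ \pi(j))$ over all but one of its elements $j$. Hence $|\pi|\le T(\pi)$.

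If $d\le F_\rho\le Dd$, then $t\le2\rho$, so $T(\pi)\le2D|\pi|$. Conversely, let $\rho$ be the shortest-path metric of the weights $t$. The transposition of the ends of a path is a product of the transpositions of its edges, each used at most twice. Thus $\rho\le t\le2\rho$, and
$$|\pi|\le T(\pi)\le F_{2\rho}(\sigma,\pi\sigma)\le2T(\pi)\le2\Lambda(d)|\pi|.\qquad\square$$

### Proof of Theorem 1

Fix a finite cost $c$ with $d\le d_c\le Dd$, and put $\Phi(\pi)=\max_\sigma d_c(\sigma,\pi\sigma)$. For every $\sigma$,
$$\Phi(\pi)\le D|\pi|\le D\,d_c(\sigma,\pi\sigma).\tag2$$
By Proposition 1, it suffices to prove
$$T(\pi)\le C\min\{D,\log n\}\,\Phi(\pi).\tag3$$

Write $h_i(j,l)=c((i,j),(i,l))$ and $v_j(i,k)=c((i,j),(k,j))$ for horizontal and vertical costs. There are two matchings between the positive and negative corners of a rectangle, so
$$\|z\|_c=\min\{h_i(j,l)+h_k(j,l),\ v_j(i,k)+v_l(i,k)\}\ge t(j,l).\tag4$$

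An *arc* of $\pi$ is an index $j$ with $\pi(j)\ne j$. It joins the columns $j$ and $\pi(j)$ and has length $t_j=t(j,\pi(j))$. Define a linear map by $\partial(e_ie_j^\top)=e_i(e_j-e_{\pi(j)})^\top$, so that $\partial M^\sigma=M^\sigma-M^{\pi\sigma}$.

**Lemma 1.** *Suppose that every column of $X$ sums to zero, and every row and column has $\ell_1$ norm at most $1$. Then $\|\partial X\|_c\le2\Phi(\pi)$.*

*Proof.* Subtract from each row its mean, obtaining $X'$ with $\partial X'=\partial X$. All rows and columns of $X'$ have sum zero and $\ell_1$ norm at most $2$. Its positive and negative parts therefore have the same row and column sums, all at most $1$. Adding one suitable nonnegative matrix to both parts gives $X'=A-B$ with $A,B\in\mathcal K_n$. By the Birkhoff–von Neumann theorem and convexity, $\|\partial A\|_c$ and $\|\partial B\|_c$ are at most $\Phi(\pi)$. $\square$

**Lemma 2.** *For every $\pi$, $T(\pi)\le C\log n\cdot\Phi(\pi)$.*

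*Proof.* We use [MN07, Theorem 3.2]. Given an $N$-point metric space and $\alpha>1$, put $\Delta_u=8^{-u}\,{\rm diam}$. There are random nested partitions $(\mathcal P_u)_{u\ge0}$, with parts of diameter at most $\Delta_u$, such that each point is *padded* with probability at least $N^{-16/\alpha}$. Here $x$ is padded if $B(x,\Delta_u/\alpha)\subseteq\mathcal P_u(x)$ for every $u$.

Apply this to the cells with $\alpha=256\log n$. Each cell is padded with probability at least $7/8$. Attach an independent random sign $\varepsilon_{u,P}$ to each part $P$ at each level $u$, and define, on padded cells,
$$f(x)=\sum_u\Delta_u\,\varepsilon_{u,\mathcal P_u(x)}.$$
If padded cells $x,y$ are first separated at level $u$, then $c(x,y)>\Delta_u/\alpha$ and $|f(x)-f(y)|\le3\Delta_u$. So $f$ is $3\alpha$-Lipschitz. Extend it to all cells with the same constant.

Consider a rectangle $z$ on columns $j,l$, and let $t=t(j,l)$. By (4), one horizontal side and one vertical side have length at least $t/2$. Their common corner $x$ is at distance at least $t/2$ from both corners of the opposite sign. Let $u$ be the first level with $\Delta_u<t/2$, so that $\Delta_u\ge t/16$. With probability at least $1/2$, all four corners are padded. In that case $\varepsilon_{u,\mathcal P_u(x)}$ enters $\langle f,z\rangle$ with a coefficient of modulus at least $\Delta_u$. Hence
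$$\mathbb E|\langle f,z\rangle|\ge t/32.$$

Put $g_{ij}=f(i,j)-f(i,\pi(j))$ and $X_{ij}=n^{-2}\sum_k{\rm sign}(g_{ij}-g_{kj})$. Lemma 1 applies to $X$ and gives
$$6\alpha\,\Phi(\pi)\ge\langle f,\partial X\rangle=\frac1{2n^2}\sum_{i,k,j}|g_{ij}-g_{kj}|.$$
The right side has expectation at least $T(\pi)/128$. $\square$

It remains to prove $T(\pi)\le CD\,\Phi(\pi)$. By Lemma 2, we may assume that $n$ exceeds any fixed constant.

Let $N_j(s)$ be the largest number of cells of column $j$ at mutual distances at least $s$. By maximality, the items can be split into $N_j(s)$ classes within each of which $v_j<2s$.

**Lemma 3.** *Let $q\ge12$ be an integer and $J$ a set of arcs of $\pi$. For each $j\in J$, suppose that $0<s_j\le t_j$ and $\max\{N_j(s_j),N_{\pi(j)}(s_j)\}\ge q$. Then $\sum_{j\in J}s_j\le16\,\Phi(\pi)$ if $|J|\le q/12$. In general,*
$$\sum_{j\in J}s_j\le16\,(1+24|J|/q)\,\Phi(\pi).$$

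*Proof.* The general case follows by cutting $J$ into groups of size at most $\lfloor q/12\rfloor$, so assume $|J|\le q/12$.

Write $\{j,\pi(j)\}=\{a_j,b_j\}$, where column $a_j$ contains $q$ cells at mutual distances at least $s_j$. Independently for each $j$, draw a uniform ordered pair $(i_j,k_j)$ of distinct rows among those of these cells. Put $z_j=(e_{i_j}-e_{k_j})(e_{a_j}-e_{b_j})^\top$. Call $j$ *clean* if:

- neither $i_j$ nor $k_j$ is drawn for another arc, and
- the cell $(i_j,a_j)$ is at distance at least $s_j/2$ from every negative corner of every $z_l$, $l\in J$.

Condition on the other draws. The first requirement fails with probability at most $4(|J|-1)/q$. Each of the $2(|J|-1)$ negative corners of the other rectangles rules out at most one value of $i_j$. The corner $(k_j,a_j)$ is always far enough. By (4), the corner $(i_j,b_j)$ is too close for at most one value of $i_j$. So $j$ is clean with probability at least $1-6|J|/q\ge1/2$.

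Let $Z$ be the sum of $z_j$ over the clean arcs. These use distinct rows, so $Z=2\,\partial X$ for a matrix $X$ as in Lemma 1, and $\|Z\|_c\le4\Phi(\pi)$. Any matching between their positive and negative corners pays at least $s_j/2$ for the corner $(i_j,a_j)$. Taking expectations gives $\frac14\sum_Js_j\le4\Phi(\pi)$. $\square$

**Lemma 4.** *Any set $J$ of at most $\sqrt n/12$ arcs of $\pi$ satisfies $\sum_{j\in J}t_j\le64\,\Phi(\pi)$.*

*Proof.* If $N_j(t_j/4)$ and $N_{\pi(j)}(t_j/4)$ were both less than $\sqrt n$, two distinct items would share a class in both columns, contradicting (4). Apply Lemma 3 with $s_j=t_j/4$ and $q=\lceil\sqrt n\rceil$. $\square$

The key step improves $\sqrt n$ to a constant fraction of $n$ for all but a few arcs, at the price of dividing the scale by a multiple of $D$. Set $K=2^{24}$, and let $L$ be the least even integer with $2^L\ge4n$. Call column $j$ *$s$-coarse* if $N_j(s)<n/(4K)$.

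**Lemma 5.** *Let $n$ be large, $r>0$ and $s=r/(512D)$. There do not exist $m=16L^2$ disjoint pairs $\{j_a,l_a\}$ of $s$-coarse columns with $t(j_a,l_a)\ge r$.*

*Proof.* Suppose that such pairs exist. We construct a short cycle of ranks that is cheap for one labeling and expensive for another.

*Step 1: closed walks.* In each of these columns, take the classes described above and discard those with fewer than $K$ items. Fewer than $n/4$ items are discarded. Define $P_j(i,k)=1/|Q|$ if $i,k$ lie in the same retained class $Q$ of column $j$, and $P_j(i,k)=0$ otherwise. Then $P_j$ is an orthogonal projection with entries in $[0,1/K]$ and row sums at most $1$. Put
$$S_a=\tfrac12(P_{j_a}P_{l_a}+P_{l_a}P_{j_a}),\qquad S=\frac1m\sum_aS_a,\qquad W={\rm tr}\,S^L.$$
The matrix $S$ is symmetric and $\mathbf 1^\top S\mathbf 1\ge n/2$, so $W\ge2^{-L}$. By Hölder's inequality,
$${\rm tr}\,S^{L-2}\le n^{2/L}W^{1-2/L}\le16W.\tag5$$

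Expanding the trace writes $W$ as the total weight of closed walks $x_0,\dots,x_{2L}=x_0$ on the items. Step $u$ is labeled by a column $y_u$. For each $b\le L$, the labels $y_{2b-1},y_{2b}$ are the two columns of some pair $a_b$, in either order. The weight of the walk is $(2m)^{-L}\prod_uP_{y_u}(x_{u-1},x_u)$.

*Step 2: repeated pairs.* For fixed $b<b'$, the walks with $a_b=a_{b'}$ have total weight $m^{-2}\sum_a{\rm tr}(S_aS^uS_aS^v)$, for some $u,v\ge0$ with $u+v=L-2$. In an orthonormal eigenbasis of $S$, with eigenvalues $\lambda_x$,
$${\rm tr}(S_aS^uS_aS^v)=\sum_{x,y}(S_a)_{xy}^2\lambda_x^u\lambda_y^v\le\sum_{x,y}(S_a)_{xy}^2\,\frac{u\lambda_x^{L-2}+v\lambda_y^{L-2}}{L-2}\le{\rm tr}\,S^{L-2}.$$
The last inequality holds because $S_a$ has operator norm at most $1$. By (5), the walks that repeat a pair have weight at most $\binom L2\,16W/m\le W/2$.

*Step 3: loop erasure.* Read a walk in order, pushing each step on a stack. Whenever a step lands on an earlier vertex of the stacked path, pop the simple cycle that it closes, possibly of length $1$. This distributes the $2L$ steps among some number $\nu$ of cycles.

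There are at most $2^{4L}$ sequences of pushes and pops. Fix one of them, together with $x_0$ and the labels. The destination of each closing step is then determined by the past, so that step contributes a factor at most $1/K$. Summing over the destination of any other step contributes at most $1$. The walks with $\nu\ge L/4$ therefore have total weight at most
$$n\,2^{4L}K^{-L/4}=n\,2^{-2L}\le W/4.$$
Consequently, some walk of positive weight has distinct labels and $\nu<L/4$.

*Step 4: the contradiction.* In this walk, steps $2b-1$ and $2b$ are consecutive in one cycle, unless the first ends a cycle or the second begins one. So they are consecutive for at least $L-2\nu>L/2$ values of $b$. The cycle lengths add up to $2L$. Hence some cycle, of length $\ell$, contains at least $\ell/4$ such couples of steps. In particular $2\le\ell\le2L$.

Rename its distinct items $x_1,\dots,x_\ell=x_0$ and its distinct labels $y_1,\dots,y_\ell$, so that $v_{y_u}(x_{u-1},x_u)<2s$. Let $\theta=(y_1\ y_2\ \cdots\ y_\ell)$, and choose $\sigma$ with $\sigma(x_u)=y_u$. Column $y_u$ holds $x_u$ under $\sigma$ and $x_{u-1}$ under $\theta\sigma$. Vertical moves give $d_c(\sigma,\theta\sigma)<2s\ell$. For large $n$ we have $2L\le\sqrt n/12$, so Lemma 4 and (2) yield
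$$\frac{r\ell}4\le T(\theta)\le64\,\Phi(\theta)<128Ds\ell=\frac{r\ell}4,$$
a contradiction. $\square$

**End of the proof.** For each arc $j$ of $\pi$, let $r_j$ be the integer power of two with $r_j\le t_j<2r_j$, and put $s_j=r_j/(512D)$. Call the arc *bad* if both of its columns are $s_j$-coarse.

By Lemma 3 with $q=\lceil n/(4K)\rceil$, the arcs that are not bad have total length at most $CD\,\Phi(\pi)$.

Each arc shares a column with at most two others. By Lemma 5, fewer than $3m$ bad arcs have any given value of $r_j$. List the bad arcs by decreasing length. Any $6m+1$ consecutive ones have at least three values of $r_j$, so lengths decrease by a factor at least two every $6m$ places. Their total is thus at most twice the total of the first $6m$. For large $n$ we have $6m\le\sqrt n/12$, and Lemma 4 bounds the total length of the bad arcs by $128\,\Phi(\pi)$. This proves (3). $\square$

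### Proof of Theorem 2

**Two expanders.** Fix four elements of $SL_2(\mathbb Z)$ that freely generate a free group. Let $G_1$ and $G_2$ be the Cayley graphs of $SL_2(\mathbb F_p)$ for the first two and the last two. There is a constant $\eta>0$ such that, for all large primes $p$:

- $G_1$ and $G_2$ are $4$-regular and edge-disjoint, and their union has girth $g_0\ge\eta\log p$ [Mar82];
- in each graph, every set $U$ of at most half the vertices has at least $\eta|U|$ outgoing edges [BG08, Theorem 1].

Choose $p$ so that the number $N$ of vertices lies between $n$ and $Cn$. Identify the items with any $n$ vertices, and put $g=\min\{D,g_0\}$.

**The metric.** Split the ranks into blocks $B_1,B_2$ of size $\lfloor n/2\rfloor$ and a block $B_3$ of size at most one. Let $\chi(\sigma,\sigma')$ be $1$ if the unordered pair $\{\sigma^{-1}B_1,\sigma^{-1}B_2\}$ differs from that of $\sigma'$, and $0$ otherwise. Then (1) is the maximum of a neutral pseudo-metric and a neutral metric, hence a neutral metric.

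Let $\pi$ exchange $B_1$ and $B_2$. Then $|\pi|\le n/(gD)$, while every transposition between these blocks has length at least $1$. Thus $\Lambda(d)\ge gD/2$, and Proposition 1 gives the lower bound on $\kappa_{\rm foot}(d)$.

**The cost.** Put $w_b=\min\{{\rm dist}_{G_b},g\}$ for $b=1,2$, and $w_3(i,k)=g\,\mathbb I\{i\ne k\}$. Define
$$c((i,j),(k,l))=\begin{cases}w_b(i,k)+\mathbb I\{j\ne l\}&\text{if }j,l\in B_b,\\+\infty&\text{if }j,l\text{ lie in different blocks.}\end{cases}$$
We claim that
$$d_0\le d_c\le g\,d_0,\qquad d_c\le Cn,\qquad d_c\ge g\chi.\tag6$$

Distinct cells are at distance at least $1$, and vertical moves cost at most $g$. This gives the first claim.

Let $\xi_b$ be the difference of the indicators of $\sigma^{-1}B_b$ and $\sigma'^{-1}B_b$. For every vertex set $U$ we have $|\xi_b(U)|\le\min\{|U|,N-|U|\}$. By the max-flow min-cut theorem, for $b=1,2$ the vector $\xi_b$ is the divergence of a flow of size at most $1/\eta$ on each of the $2N$ edges of $G_b$. Hence $d_c\le4N/\eta+n+g\le Cn$.

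Finally, suppose that $\chi(\sigma,\sigma')=1$ and $d_c(\sigma,\sigma')<g$. Then $\xi_3=0$, so $\xi_2=-\xi_1\ne0$. Route an optimal matching along shortest paths. This gives flows in $G_1$ and $G_2$, with divergences $\xi_1$ and $-\xi_1$, which together use fewer than $g$ edges. Their sum is a circulation, and it is nonzero because the graphs are edge-disjoint. Its support contains a cycle shorter than $g_0$, which is impossible. This proves (6).

Since $g\le D$, it follows that
$$d\le d_c/g\le\min\{d_0,Cn/g\}\le CD\,d.\qquad\square$$

### Proof of Proposition 2

Let $d\le d_c\le Dd$. All transpositions have the same length $t$, so $T(\pi)=t\,d_0({\rm id},\pi)$. As $|\pi|\le T(\pi)$, it suffices to show $T(\pi)\le CD|\pi|$. Lemma 2 covers $n<36$.

By (4), a pair of distinct items satisfies $v_j<t/2$ in at most one column. At least half of the columns therefore contain at most $n$ such pairs. By Turán's theorem, these columns have $N_j(t/2)\ge n/3$. Conjugation changes neither $|\pi|$ nor $T(\pi)$, so we may assume that at least half of the support of $\pi$ lies in these columns. Lemma 3, with $q=\lceil n/3\rceil$ and $s_j=t/2$, gives $T(\pi)\le C\Phi(\pi)\le CD|\pi|$. $\square$

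### Proof of Theorem 3

For each lower bound, assume $d\le d_c\le Dd$.

**Kendall.** By [DG77], $d_\tau+d_{\rm Cay}\le d_1\le2d_\tau$. Also $d_1\le2(n-1)d_{\rm Cay}$. Hence
$$\tfrac12d_1\le d_\tau\le\Big(1-\frac1{2(n-1)}\Big)d_1,$$
which gives the upper bound. A rectangle on columns $1,n$ has norm at least $2n-3$. It is a sum of $n-1$ rectangles on adjacent columns, each of norm at most $D$. So $2n-3\le(n-1)D$.

**Cayley.** The upper bound follows from $d_0/2\le d_{\rm Cay}\le(1-1/n)d_0$. For the lower bound we may take $n$ large.

Every rectangle has norm at most $D$, hence a *short* side, meaning one of length at most $D/2$. The Cayley distance is invariant under inverting both arguments. After exchanging rows and columns if necessary, at least half of the rectangles therefore have a short horizontal side.

Each horizontal side belongs to $n-1$ of the $\binom n2^2$ rectangles, counted up to sign. So there are at least $\frac n4\binom n2$ short horizontal sides. At least one seventh of the pairs of columns are thus short in at least $n/8$ rows. By averaging, some set of $n'=\lfloor n/8\rfloor$ columns spans at least $\frac17\binom{n'}2$ such pairs.

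By the Erdős–Gallai theorem [EG59], a graph with $n'$ vertices and $e\ge n'$ edges has a cycle of length at least $2e/(n'-1)$. We obtain a cycle of columns of length $\ell\in[n'/7,n']$. Since $\ell\le n/8$, we can greedily assign distinct short rows to its edges. Moving these items along the cycle gives $\ell-1\le\ell D/2$, so $D\ge2-C/n$.

**Ulam.** The upper bound follows from $d_{\rm Ulam}\le d_0\le n\,d_{\rm Ulam}$. The cyclic shift $\pi(j)=j+1$ has length $1$, so $\Phi(\pi)\le D$. The permutation $\theta=(1\ 2)(3\ 4)\cdots$ has length $\lfloor n/2\rfloor$. Moreover, $M^{\rm id}-M^\theta=\partial X$ for
$$X=\sum_{j<n,\ j\text{ odd}}(e_j-e_{j+1})e_j^\top.$$
Lemma 1, applied to $X/2$, gives $\lfloor n/2\rfloor\le4D$. $\square$

### Proof of Proposition 3

A shortest sequence of swaps shows that the minimum is at most $d_{\rm Cay}(\sigma,\sigma')$. For the converse, relabel so that $\sigma={\rm id}$. Identify each cycle of $\sigma'$, of length $\ell$, with $\mathbb Z/\ell\mathbb Z$, so that $\sigma'(i)=i+1$. On the corresponding diagonal block put
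$$f(i,j)=\frac12-\frac{r(i-j)+1/2}{\ell},$$
where $r$ denotes the residue in $\{0,\dots,\ell-1\}$. Put $f=0$ outside these blocks. Since $f(i,i)-f(i,i+1)=1-1/\ell$, we have $\langle f,M^\sigma-M^{\sigma'}\rangle=d_{\rm Cay}(\sigma,\sigma')$.

It remains to check that $|\langle f,z\rangle|\le1$ for every rectangle $z$. Inside one block, the alternating sum of the four residues is a multiple of $\ell$ of modulus at most $2\ell-2$, hence at most $\ell$. Any other rectangle has at most two corners in diagonal blocks, and $|f|\le1/2$. $\square$

## References

[AMM85] I. Aharoni, B. Maurey, and B. S. Mityagin. Uniform embeddings of metric spaces and of Banach spaces into Hilbert spaces. *Israel J. Math.*, 52:251–265, 1985.

[BG08] J. Bourgain and A. Gamburd. Uniform expansion bounds for Cayley graphs of $SL_2(\mathbb F_p)$. *Ann. of Math.*, 167:625–642, 2008.

[CJ10] S. Clémençon and J. Jakubowicz. Kantorovich distances between rankings with applications to rank aggregation. In *Proceedings of ECML PKDD*, 2010.

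[CK06] M. Charikar and R. Krauthgamer. Embedding the Ulam metric into $\ell_1$. *Theory of Computing*, 2:207–224, 2006.

[DG77] P. Diaconis and R. L. Graham. Spearman's footrule as a measure of disarray. *J. Roy. Statist. Soc. B*, 39:262–268, 1977.

[EG59] P. Erdős and T. Gallai. On maximal paths and circuits of graphs. *Acta Math. Acad. Sci. Hungar.*, 10:337–356, 1959.

[FM12] F. Farnoud and O. Milenkovic. Sorting of permutations by cost-constrained transpositions. *IEEE Trans. Inform. Theory*, 58, 2012. arXiv:1007.4236.

[FSPM13] F. Farnoud, L. Su, G. J. Puleo, and O. Milenkovic. Computing similarity distances between rankings. arXiv:1307.4339, 2013.

[FW18] J. Fox and F. Wei. Fast property testing and metrics for permutations. *Combin. Probab. Comput.*, 27, 2018. arXiv:1611.01270.

[Jan23] O. Janzer. Rainbow Turán number of even cycles, repeated patterns and blow-ups of cycles. *Israel J. Math.*, 253, 2023.

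[JS22] O. Janzer and B. Sudakov. On the Turán number of the hypercube. arXiv:2211.02015, 2022.

[KLLT24] J. Kim, J. Lee, H. Liu, and T. Tran. Rainbow cycles in properly edge-colored graphs. *Combinatorica*, 44, 2024.

[KV10] R. Kumar and S. Vassilvitskii. Generalized distances between rankings. In *Proceedings of WWW*, 2010.

[Mar82] G. A. Margulis. Explicit constructions of graphs without short cycles and low density codes. *Combinatorica*, 2:71–78, 1982.

[MN07] M. Mendel and A. Naor. Ramsey partitions and proximity data structures. *J. Eur. Math. Soc.*, 9:253–275, 2007. Theorem numbering follows arXiv:cs/0511084.

[Vil09] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.
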